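# Memory, Statistics and the Quantum Randi Challenge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite Bell experiment, a local realist model can violate the CHSH inequality by luck. Gill [*Statist. Sci.* **29** (2014) 512–528] conjectured that a model without memory can do so at most half of the time, and built a computer challenge on this idea. This paper asks how often a model *with* memory can do so. The answer is almost always, even though the settings are perfectly random, every outcome is recorded, and the number $N$ of runs is fixed in advance.

The least possible probability of no violation lies between constant multiples of $(N\log N)^{-3/2}$ and $N^{-8/7}$. At the $N=800$ of the challenge, a simple rule succeeds more than 93% of the time. The violation can be made to amount, asymptotically, to $\sqrt{2\log\log N}$ estimated standard deviations, and no more. The conventional significance test therefore has asymptotic size one.

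Communication between runs is essential. If each station knows only its own settings, the probability of violation is at most $3/4$ for every $N$, and the expected CHSH statistic is at most 2. Stations with private memories can nevertheless reach probability $21/32$ in the limit, against $1/2$ without memory. This answers two questions of Barrett et al. [*Phys. Rev. A* **66** (2002) 042111].

## 1. Introduction

Bell's (1964) theorem concerns expectation values, while a Bell experiment delivers averages. In each of $N$ runs, Alice and Bob each toss a fair coin to choose a setting, and each record an outcome $\pm1$. The four sample correlations are combined into the CHSH statistic $S$ (Clauser et al., 1969). Local realism bounds its theoretical counterpart by 2, and quantum mechanics reaches $2\sqrt2$.

One expects a model sitting exactly at the bound to produce $S>2$ about half of the time. Gill (2014, Conjecture 1) conjectures that no model without memory does better. Adapting a proposal of Vongehr (2012), he challenges local realists to exhibit a program which violates the inequality in significantly more than half of its trials. He closes with a variant for challengers who want memory: the settings of each run are disclosed before the next run is prepared. How often can a challenger win that variant?

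The literature suggests that memory should be of little use. Barrett et al. (2002) showed that it can raise the expectation of $S$ above 2, but only by a vanishing amount. They and Gill (2003) showed that a violation of fixed size remains exponentially unlikely. If one counts successful runs instead of computing correlations, memory is of no use at all (Barrett et al., 2002; Elkouss and Wehner, 2016). None of these results, however, controls the *sign* of $S-2$. It turns out to distinguish three kinds of local realism.

| What a station can remember | Largest probability of $S>2$, as $N\to\infty$ |
|---|---|
| Nothing | $1/2$ |
| Its own past | Between $21/32$ and $3/4$ |
| The past of both stations | $1$ |

The mechanism behind the last line is optional stopping, familiar from the criticism of experiments on extrasensory perception (Feller, 1940) and from sequential analysis (Anscombe, 1954). Fixing $N$ in advance is the usual protection against it. Here that protection fails, because the model can in effect stop the experiment while the runs continue.

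The closest earlier idea that I know is due to Bierhorst (2015). For a linear Clauser–Horne statistic, he observed that a model with memory can protect a lucky start by switching to a strategy of smaller variance. For the sum of sample correlations, the remaining variance can be made negligible.

Section 2 sets up the problem and treats models without memory. Sections 3 and 4 treat full memory, and Section 5 private memory. Section 6 extends the main conclusions to other Bell inequalities, and Section 7 returns to the challenge. The longer proofs are in the Appendix.

## 2. The Spreadsheet

Following Gill (2014), I describe a local realist model by a spreadsheet with $N$ rows $(A,A',B,B')$ of numbers $\pm1$. Label the setting pairs $AB$, $AB'$, $A'B$, $A'B'$ by $1,2,3,4$. The settings $I_1,\dots,I_N$ of the runs are independent and uniform on these four labels. In run $t$ we observe the two entries of row $t$ selected by $I_t$, and at the end we compute
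$$
S=\langle AB\rangle_{\rm obs}+\langle AB'\rangle_{\rm obs}+\langle A'B\rangle_{\rm obs}-\langle A'B'\rangle_{\rm obs}.
$$
Each average is taken over the runs with the corresponding setting. The event $\{S>2\}$ is understood to require that all four settings occur.

Every model may use shared randomness independent of the settings. In the terminology of Barrett et al. (2002), a model has

- *no memory* if the rows depend on nothing else;
- *one-sided memory* if Alice's entries may also depend on her earlier settings, and Bob's on his;
- *two-sided memory* if row $t$ may depend on all of $I_1,\dots,I_{t-1}$.

Write $v_N^{(0)}$, $v_N^{(1)}$ and $v_N^{(2)}$ for the supremum of $\Pr(S>2)$ over these three classes.

Say that a row *loses* at setting $i$ if the $i$th of the numbers $AB,\ AB',\ A'B,\ -A'B'$ equals $-1$, and that it *wins* there otherwise. A row has *type* $i$ if it loses at setting $i$ only.

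**Fact 1.** *Every row loses at one or at three settings, and rows of all four types exist.*

*Proof.* The four numbers have product $-1$. The rows $(1,-1,-1,1)$, $(1,1,1,-1)$, $(1,-1,1,1)$ and $(1,1,1,1)$ have types 1, 2, 3 and 4. ∎

Let $N_i$ be the number of runs with setting $i$, let $L_i$ be the number of these which are lost, and put $L=\sum_iL_i$. Then
$$
S=4-2\sum_{i=1}^4\frac{L_i}{N_i}.\tag{1}
$$
Replacing a row with three losses by one which keeps just one of them cannot decrease $S$. In bounding $v_N^{(0)}$ and $v_N^{(2)}$ we may therefore assume that every row has a type.

For each $i$, define
$$
W_i=N_i-L_i,\qquad V_i=L-L_i,\qquad G_i=W_i-V_i,\qquad K_i=W_i+V_i .
$$
Thus $G_i=N_i-L$ is the model's *lead* over a rival who uses type $i$ throughout, and $K_i$ counts the runs in which their results differ. A run of type $i$ changes neither $W_i$ nor $V_i$. The same quantities after $t$ runs are written $G_i(t)$, and so on. Finally, put
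$$
\rho=\max_j\Bigl|\frac{N}{4N_j}-1\Bigr|.
$$
This depends only on the settings, and $\rho=O_P(N^{-1/2})$.

**Fact 2.** *If all four settings occur, then for every $i$,*
$$
\frac{S-2}{2}=\frac{W_i}{N_i}-\sum_{j\ne i}\frac{L_j}{N_j}\ \le\ 1-\frac{L}{\max_jN_j},\tag{2}
$$
$$
\Bigl|\frac N8(S-2)-G_i\Bigr|\le\rho K_i.\tag{3}
$$

*Proof.* Both parts of (2) follow from (1). For (3), multiply the identity in (2) by $N/4$ and replace each factor $N/(4N_j)$ by 1. ∎

Our baseline is the large $N$ form of Gill's conjecture. I make no claim about the conjectured inequality at finite $N$.

**Theorem 1.** *As $N\to\infty$, $v_N^{(0)}\to1/2$.*

The proof, in the Appendix, uses the central limit theorem, with a separate argument for spreadsheets whose rows are nearly all of one type.

## 3. The Memory Loophole

By (2), a violation requires a positive lead over at least one of the four rivals. By (3), a positive lead is enough if it was obtained quickly. A model with memory can keep such a lead for ever, simply by copying the rival.

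For instance, use type 3 until $G_4(t)=1$, and type 4 afterwards. In the first phase, $G_4$ goes up by one at setting 4 and down by one at setting 3. It is a lazy simple random walk, so it reaches 1 at an almost surely finite time $\tau$ whose distribution does not involve $N$. If $\tau\le N$, the experiment ends with $G_4=1$ and $K_4\le\tau$. Since $\rho\tau\to0$ in probability, (3) gives $\Pr(S>2)\to1$.

The next theorem says how close to certainty one can get.

**Theorem 2.** *There is a constant $C$ such that, for all $N\ge8$,*
$$
\frac1{11}(N\log N)^{-3/2}\ \le\ 1-v_N^{(2)}\ \le\ C\,N^{-8/7}.
$$

Both bounds concern the walk $(G_1,\dots,G_4)$, which the model tries to steer out of the negative orthant. For the upper bound, it chooses types at random until it has a safe lead over some rival, and then copies that rival. The lower bound comes from a function of the walk which is a submartingale however the model steers.

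For the quantum model with CHSH value $2\sqrt2$, the probability of no violation is exponentially small. So both theories can violate the inequality almost always, but local realism approaches certainty only at a polynomial rate.

The exact rate remains open. I do not know whether $-\log(1-v_N^{(2)})/\log N$ converges, only that its limit points lie in $[8/7,\,3/2]$.

## 4. Standard Deviations

The violations just constructed are small, and one might hope that an error bar would expose them. Put $f_i=L_i/N_i$. The customary estimate of the variance of $S$, which treats the four subsamples as binomial, is
$$
\hat\sigma^2=4\sum_{i=1}^4\frac{f_i(1-f_i)}{N_i}.
$$
Experiments have often been summarised by the number of standard deviations $(S-2)/\hat\sigma$.

Zhang, Glancy and Knill (2011) showed that the $p$-values derived from this number can decay too fast to be valid, and they pointed out that the method ignores memory. Their comparison concerns the extreme tail of the distribution. With memory, the test fails completely at every fixed significance level.

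**Theorem 3.** *Let $c>0$. As $N\to\infty$, the supremum over models with two-sided memory of*
$$
\Pr\Bigl(S-2>c\sqrt{2\log\log N}\;\hat\sigma\Bigr)
$$
*tends to 1 if $c<1$, and to 0 if $c>1$.*

In particular, for any fixed $z$, one can achieve a violation by $z$ standard deviations with probability tending to one. The second half of the theorem limits the damage, since $\sqrt{2\log\log N}$ grows very slowly.

The models of Section 3 produce data close to those of a single deterministic row, which look nothing like the singlet correlations. Data near a deterministic row do occur in practice, however. In photon experiments of Clauser–Horne type, the great majority of runs give no detection at either station (see Bierhorst, 2015). Analyses based on martingale $p$-values are not affected by any of this.

## 5. Memory Without Communication

So far, Alice's station has been told Bob's past settings. Barrett et al. (2002, Section VI) asked what happens when it is not. They left open whether one-sided memory can raise the expectation of $S$ above 2, and whether it gives any advantage at all over having no memory. The answers are no and yes, respectively.

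Call the stations *isolated* if, given the shared randomness, Alice's $N$ outcomes are a function of her $N$ settings, and likewise for Bob. This includes one-sided memory, and even lets each station see its own future settings.

**Theorem 4.** (a) *For isolated stations and every $N\ge4$,*
$$
E(S\mid S\text{ is defined})\le2,\qquad \Pr(S>2)\le\tfrac34 .
$$
(b) $\liminf_{N\to\infty}v_N^{(1)}\ge21/32$.

*Proof.* (a) Fix the shared randomness. Write the two lists of settings as $x,y\in\{0,1\}^N$, with 1 for a primed setting, and the outcomes in run $t$ as $a_t(x)$ and $b_t(y)$. Run $t$ is lost when $a_t(x)b_t(y)(-1)^{x_ty_t}=-1$.

Suppose all four setting pairs occur. Let a bar denote the complementary list, and consider the four experiments
$$
(x,y),\quad(\bar x,y),\quad(x,\bar y),\quad(\bar x,\bar y).
$$
All four divide the runs into the same four subsamples, with only the labels permuted. Let $m_t$ be the size of the subsample containing run $t$. By (1), in each experiment
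$$
S=4-2\sum_t\frac{\mathbf 1\{\text{run }t\text{ is lost}\}}{m_t}.
$$
For fixed $t$, the product of $a_tb_t(-1)^{x_ty_t}$ over the four experiments is $-1$. Hence run $t$ is lost in at least one of them. Since $\sum_t1/m_t=4$, the four values of $S$ add up to at most $16-8=8$. Their average is at most 2, and at most three of them exceed 2. These quadruples partition the equally likely pairs $(x,y)$ for which $S$ is defined, which proves (a).

(b) Let $m=\lfloor N^{1/7}\rfloor$, and start the experiment with consecutive blocks $T_0,T_1,T_2$ of $m$, $m^2$ and $m^3$ runs. The default row is $(1,1,1,1)$, of type 4. Alice *departs* from it by putting $A'=-1$, which gives type 3. Bob departs by putting $B'=-1$, which gives type 2. Let $U$ be the number of settings $A'$ minus the number of settings $A$ in $T_1$. The only departures are the following.

- In $T_0$, Alice departs up to and including the first run in which her setting is $A'$.
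- Bob departs throughout $T_1$ if his setting in run 1 was $B$.
- Alice departs throughout $T_2$ if her setting in run 1 was $A$ and $U<0$.

These rules use one-sided memory. Since $K_4\le3m^3=o(\sqrt N)$, by (3) it suffices to show that $\Pr(G_4>0)\to21/32$.

Let $H_0$ be the contribution of $T_0$ to $G_4$. Except with probability $2^{-m}$, it equals $+1$ or $-1$ according as Bob has $B'$ or $B$ at Alice's first $A'$. Let $H_1$ and $H_2$ be the contributions which $T_1$ and $T_2$ make if there is a departure in them. They are symmetric sums, of order $m$ and $m^{3/2}$ respectively, so the last block with a departure determines the sign of $G_4$ with probability tending to one.

The three blocks are independent. The pair $(H_1,U)/m$ is asymptotically centred normal with correlation $1/\sqrt2$, so $\Pr(H_1>0,\,U\ge0)\to3/8$. Conditioning on run 1 gives the following.

| Setting in run 1 | $G_4$ | Limit of $\Pr(G_4>0)$ |
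|---|---|---|
| $A'B'$ | $1$ | $1$ |
| $A'B$ | $-1+H_1$ | $1/2$ |
| $AB'$ | $H_0+\mathbf 1\{U<0\}H_2$ | $1/2$ |
| $AB$ | $H_0+H_1+\mathbf 1\{U<0\}H_2$ | $3/8+1/4$ |

The average of the last column is $21/32$. ∎

Very little communication is needed to break the bound $3/4$. One well-timed signal in the whole experiment will do. Fix $z>0$, and let Alice depart in every run until Bob tells her to stop. He does so after the first run $\tau\ge1$ at which his settings $B'$ outnumber his settings $B$ by at least $z\sqrt\tau$. This time is almost surely finite, by the law of the iterated logarithm. Given Bob's settings, $G_4(\tau)$ has mean at least $z\sqrt\tau/2$ and variance $\tau/4$. Chebyshev's inequality and (3) give $\liminf\Pr(S>2)\ge1-z^{-2}$.

I have not determined the limiting behaviour of $v_N^{(1)}$ beyond the bounds of Theorem 4.

## 6. Other Bell Inequalities

The contrast between the two kinds of memory is not special to CHSH. Consider $p$ parties, each choosing uniformly and independently among $q$ settings, with finitely many outcomes. A Bell inequality assigns a score to each combination of joint setting and joint outcome. It states that the sum, over the $q^p$ joint settings, of the mean scores is at most $\beta$. Let $\hat S$ be the corresponding sum of sample means.

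As in Gill (2014, Section 8), call the inequality *nontrivial* if it defines a facet of the local polytope and does not follow from positivity and normalisation within the no-signalling subspace.

**Theorem 5.** *For every nontrivial Bell inequality, there is a local model with memory of all past settings for which $\Pr(\hat S>\beta)\to1$. For isolated stations, $E(\hat S\mid\hat S\text{ is defined})\le\beta$ and $\Pr(\hat S>\beta)\le1-q^{-p}$.*

*Proof.* Write the Bell functional as $F=\sum_iF_i$, where $F_i$ is the mean score at joint setting $i$. Suppose that every $F_i$ were constant on the facet. The facet has codimension one in the no-signalling subspace, so on that subspace $F_i=\lambda_iF+\text{const}$, with $\sum_i\lambda_i=1$. Choosing $\lambda_i>0$ shows that the inequality is equivalent to an upper bound on $F_i$ alone. Local models can produce any outcome at a single joint setting, so such a bound holds for all probability tables. This contradicts nontriviality.

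The facet therefore contains two deterministic models whose score vectors $(c_i)$ and $(c_i')$ differ, although both sum to $\beta$. Use the second model until the centred, nondegenerate random walk $\sum_{s\le t}(c'_{I_s}-c_{I_s})$ is positive, and the first model afterwards. The switching time $\tau$ is almost surely finite. Almost surely, for all large $N$,
$$
\hat S-\beta=\sum_{t\le\tau}\frac{c'_{I_t}-c_{I_t}}{N_{I_t}}.
$$
Multiplied by $N/q^p$, this converges to the positive value of the walk at time $\tau$.

For isolated stations, repeat the proof of Theorem 4(a), with each party adding a constant modulo $q$ to its whole list of settings. The resulting $q^p$ experiments have the same subsamples. In a fixed run, their outcomes define a deterministic local model, so their scores add up to at most $\beta$. The average of $\hat S$ over these experiments is therefore at most $\beta$. ∎

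## 7. Quantum Randi Challenges

In the last challenge of Gill (2014, Section 9), the challenger submits one row at a time to a neutral agency, which then discloses that run's settings. A trial consists of $N=800$ runs. This is exactly two-sided memory. No new criterion of success is given for this variant, so I take it to be the earlier one, violation significantly more than half of the time.

Here is a rule which meets it. Call a run *relevant* if Alice's setting is $A'$.

> Start with type 3, and alternate between types 3 and 4, changing after each relevant run. As soon as one type has won more relevant runs than it has lost, retire it and use the other type until the end.

Only the entry $A'$ ever changes. Multiplying each row by a shared random sign makes the individual outcomes look like fair coin tosses, without affecting $S$.

**Theorem 6.** *For $N=800$, this rule gives $\Pr(S>2)>0.93$.*

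*Proof.* Let $w_j$ and $l_j$ be the numbers of relevant runs won and lost with type $j$. Then $N_3=l_3+w_4$, $N_4=l_4+w_3$ and $L_1=L_2=0$. By (1), provided settings 1 and 2 occur, $S>2$ if and only if $w_3w_4>l_3l_4$.

Whichever type is used, a relevant run is won or lost on a fair coin toss. We may therefore generate the successive results of types 3 and 4 from two independent simple random walks. These are independent of the number $M\sim\mathrm{Bin}(800,\frac12)$ of relevant runs. Suppose the walk of type $j$ first reaches $+1$ at step $2a_j+1$. By the reflection principle,
$$
\Pr(a_j\ge a)=u_a:=\binom{2a}{a}4^{-a}.
$$

If $a=\min(a_3,a_4)\le4$ and $M\ge18$, one type is retired with $a+1$ wins and $a$ losses. The other is used in $n=M-2a-1$ relevant runs. Writing $X$ for its walk, the condition for violation becomes $(a+1)(n+X_n)>a(n-X_n)$, that is,
$$
X_n>-\frac n{2a+1}.
$$
Put $\lambda_a=\frac12(2a+1)^{-2}$. By Hoeffding's bounds (Fact 3 in the Appendix),
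$$
\Pr\Bigl(X_n\le-\frac n{2a+1}\Bigr)\le e^{-\lambda_an},\qquad Ee^{-\lambda M}\le e^{-400\lambda+100\lambda^2}.
$$
The probability that $M<18$, or that setting 1 or 2 is absent, is below $10^{-50}$. Summing over the retired type and over $a$, and using the independence of the two walks, the probability of no violation is at most
$$
10^{-50}+u_5^2+2\sum_{a=0}^4(u_a-u_{a+1})\exp\bigl\{-(399-2a)\lambda_a+100\lambda_a^2\bigr\}.
$$
Here $u_5^2=(63/256)^2<0.0606$. The terms with $a\le2$ contribute less than $0.0001$ in total. Those with $a=3$ and $a=4$ contribute less than $0.0015$ and $0.0050$. The whole is less than $0.07$. ∎

Bell's theorem is of course untouched, and the challenge can be repaired in several ways. One can demand a violation by a fixed margin, as in the bet of Gill (2003). One can count lost runs instead of computing correlations. Or one can keep the criterion $S>2$, isolate the two stations for the entire trial, and demand success significantly more than three quarters of the time. By Theorem 4, this last version is safe for every $N$, and the agency may hand each station all its settings at once. The threshold one half is not safe even then.

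## Appendix: Proofs of Theorems 1–3

Besides the central limit and Berry–Esseen theorems, the proofs use four known results.

**Fact 3** (Hoeffding, 1963). *If $X\sim\mathrm{Bin}(n,p)$, then $Ee^{\lambda(X-np)}\le e^{n\lambda^2/8}$ for all real $\lambda$. For $r>0$, each of $\Pr(X-np\ge r)$ and $\Pr(X-np\le-r)$ is at most $e^{-2r^2/n}$.*

**Fact 4** (Faber–Krahn inequality on the sphere; see Chavel, 1984, Chapter IV). *Among smooth domains of given volume in a sphere, a cap has the smallest first Dirichlet eigenvalue.*

**Fact 5** (Plackett, 1954). *Consider a nondegenerate centred normal vector with unit variances. The derivative of its positive orthant probability with respect to the correlation of two coordinates equals the density of that pair at $(0,0)$, times the conditional probability, given that both vanish, that the other coordinates are positive.*

**Fact 6** (a consequence of Darling and Erdős, 1956). *For a simple random walk $X$, the ratio of $\max_{1\le k\le n}X_k/\sqrt k$ to $\sqrt{2\log\log n}$ tends to 1 in probability.*

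### Proof of Theorem 1

It suffices to consider a sequence of deterministic spreadsheets in which row $t$ has a type $j_t$. Let $q_i$ be the proportion of rows of type $i$. By the symmetry of (1), we may suppose that $q_4$ is the largest. Put $k=N(1-q_4)$. Passing to a subsequence, either $k\to\infty$ or the numbers of rows of types 1, 2 and 3 are constant.

Suppose $k\to\infty$. The variable $D_i=q_iN_i-L_i$ has mean zero and variance $\frac3{16}Nq_i(1-q_i)\le k$. Hence
$$
\frac N8(S-2)=\sum_i\frac{N}{4N_i}D_i=\sum_iD_i+o_P(\sqrt k).
$$
Now $\sum_iD_i=\sum_t(q_{I_t}-\mathbf 1\{I_t=j_t\})$ is a sum of independent centred variables bounded by 1. Its variance is $\frac N4\sum_iq_i(1-q_i)\ge k/4$. By the central limit theorem, $\Pr(S>2)\to1/2$. In particular, $\liminf v_N^{(0)}\ge1/2$.

In the other case, $G_4$ is a sum of $k$ independent symmetric variables, with a distribution not depending on $N$. Condition on the settings of the $k$ exceptional rows, which determine $W_4,L_1,L_2,L_3$. If $G_4<0$, the probability of violation tends to zero by (3). If $G_4=0$, then (2) gives
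$$
\frac{S-2}2=\sum_{j\le3}L_j\,\frac{N_j-N_4}{N_jN_4}.
$$
This either vanishes identically or, multiplied by $N^{3/2}$, has a nondegenerate centred normal limit. Thus
$$
\limsup\Pr(S>2)\le\Pr(G_4>0)+\tfrac12\Pr(G_4=0)=\tfrac12 .\qquad∎
$$

### Proof of Theorem 2: the lower bound

We may assume that every row has a type. Each run is then lost with conditional probability $1/4$, so $L\sim\mathrm{Bin}(N,\frac14)$. Put $z_i(t)=1-G_i(t)$, and let $\tau$ be the first time that some $z_i$ equals zero. If $\tau>N$, then $L\ge\max_iN_i$, and by (2) there is no violation.

In a run of type $j$, the coordinate $z_j$ stays fixed. With probability $1/4$ the other three coordinates all increase by one. Otherwise, one of those three, chosen uniformly, decreases by one. I claim that
$$
u(z)=\frac{z_1z_2z_3z_4}{s},\qquad s=z_1+z_2+z_3+z_4,
$$
stopped at $\tau$, is a submartingale.

Before $\tau$, all coordinates are at least 1. Let $e_1,e_2,e_3$ be the elementary symmetric functions of the three coordinates other than $z_j$, so that $e_1\ge3$ and $s\ge e_1+1$. The expected increment of $u$ is $z_j/4$ times
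$$
\frac{e_3+e_2+e_1+1}{s+3}+\frac{3e_3-e_2}{s-1}-\frac{4e_3}{s}
=\frac{(e_1+1)(s-1)-4e_2+12e_3/s}{(s-1)(s+3)} .
$$
Since $e_3\le e_1^3/27$, the numerator on the right is increasing in $s$ for $s\ge e_1+1$. At $s=e_1+1$ it is at least $e_1^2-4e_2+9e_3/e_1$, because $12/(e_1+1)\ge9/e_1$. This is nonnegative by Schur's inequality $e_1^3+9e_3\ge4e_1e_2$ for three nonnegative numbers. The claim follows.

Initially $u=1/4$, and at time $\tau$ we have $u=0$. Also $u\le s^3/256$, by the inequality of arithmetic and geometric means. Therefore
$$
64\le E\bigl[s(N)^3;\ \tau>N\bigr].
$$
For $N\ge8$ we have $s(N)=4+4L-N\le3.5N$. Put $r=\sqrt{24N\log N}$. By Fact 3, $\Pr(s(N)>4+r)\le N^{-3}$. Since $4+r\le6\sqrt{N\log N}$ for $N\ge8$,
$$
64\le216\,(N\log N)^{3/2}\Pr(\tau>N)+3.5^3 .
$$
The lower bound follows, as $(64-3.5^3)/216>1/11$. ∎

### Proof of Theorem 2: the upper bound

We may assume that $N$ is large. Put $\varepsilon=8\sqrt{(\log N)/N}$.

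*The strategy.* Choose types independently and uniformly until the first time $\tau$ at which
$$
L(\tau)<(1-\varepsilon)N_i(\tau)
$$
for some $i$. From then on, use that type $i$.

If $\tau\le N$, then $V_i<(1-\varepsilon)W_i$ at time $\tau$, and hence also at the end. By Fact 3, except with probability $8N^{-2}$, all the $N_j$ lie within $\sqrt{N\log N}$ of $N/4$. In that case $\min_jN_j\ge(1-\varepsilon)\max_jN_j$, and (2) gives $S>2$. It remains to show that $\Pr(\tau>N)=O(N^{-8/7})$.

For this purpose, let the random choice of types continue for ever. For a constant $y_0\ge3$ to be fixed later, put
$$
Y_i(t)=y_0+L(t)-(1-\varepsilon)N_i(t).
$$
Then $Y$ is a random walk in $\mathbb R^4$ with independent, identically distributed steps of length at most 2. Before $\tau$, all its coordinates are at least $y_0$. Each coordinate has drift $\varepsilon/4$. Whether a run is lost is now independent of its setting, so the matrix of second moments of a step is $\Sigma+O(\varepsilon)$, where
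$$
\Sigma_{ii}=\tfrac3{16}+\tfrac3{16}=\tfrac38,\qquad \Sigma_{ij}=\tfrac3{16}-\tfrac1{16}=\tfrac18\quad(i\neq j).
$$

*A superharmonic function.* The map $\Sigma^{-1/2}$ sends the closed positive orthant to a cone. Let $\Omega$ be the intersection of this cone with the unit sphere. Its share of the sphere's volume is $P(1/3)$, where $P(r)$ is the orthant probability of four standard normal variables with common correlation $r$.

Given two of these variables, the other two have correlation $r/(1+2r)$. By Fact 5,
$$
P'(r)=\frac{3}{\pi\sqrt{1-r^2}}\Bigl(\frac14+\frac1{2\pi}\arcsin\frac r{1+2r}\Bigr).
$$
Since $P(0)=1/16$, and $r/(1+2r)\le1/5$ on $[0,1/3]$,
$$
P(1/3)\le\frac1{16}+\frac3\pi\Bigl(\frac14+\frac1{2\pi}\arcsin\frac15\Bigr)\arcsin\frac13<0.1541 .
$$

In the unit sphere of $\mathbb R^4$, a cap of angular radius $\theta$ has share $(2\theta-\sin2\theta)/(2\pi)$. Its first Dirichlet eigenfunction is $\sin(\pi\psi/\theta)/\sin\psi$, where $\psi$ is the angle from the centre, and the eigenvalue is $(\pi/\theta)^2-1$. For $\theta=7\pi/23$, the share exceeds $0.1543$ and the eigenvalue is $\frac{16}7(\frac{16}7+2)$.

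Choose a smooth connected open domain containing $\Omega$, with share less than $0.1543$. Let $\lambda$ be its first eigenvalue and $\varphi>0$ the corresponding eigenfunction. By Fact 4, we can choose $\gamma>16/7$ with $\gamma(\gamma+2)<\lambda$. The function $g(x)=|x|^\gamma\varphi(x/|x|)$ satisfies
$$
\Delta g=\bigl(\gamma(\gamma+2)-\lambda\bigr)\,g/|x|^2 .
$$
Put $h(y)=g(\Sigma^{-1/2}y)$. By compactness of $\Omega$, the following hold on the closed orthant minus the origin: $h(y)$ is comparable to $|y|^\gamma$, its derivatives of order $k\le3$ are $O(|y|^{\gamma-k})$, and
$$
\sum_{i,j}\Sigma_{ij}\,\partial_i\partial_jh(y)\le-c_1|y|^{\gamma-2}
$$
for some $c_1>0$.

*The exit time.* Let $\xi$ be a step of $Y$, and suppose all $y_i\ge y_0$. Taylor's formula gives
$$
Eh(y+\xi)-h(y)\le|y|^{\gamma-2}\Bigl(-\frac{c_1}2+C_1\varepsilon|y|+\frac{C_1}{|y|}\Bigr),
$$
with $C_1$ independent of $N$ and $y_0$. Fix $y_0$ large and $\kappa>0$ small, so that the right side is negative whenever also $|y|\le R:=\kappa/\varepsilon$. Then $h(Y)$, stopped at $\tau$ or when $|Y|$ first exceeds $R$, is a positive supermartingale. Hence the probability that $|Y|$ exceeds $R$ before $\tau$ is $O(R^{-\gamma})$.

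By the Berry–Esseen theorem, there is an absolute constant $C_2$ such that, in $n=\lceil C_2R^2\rceil$ steps, $Y_1$ changes by more than $2R$ with probability at least $1/2$. The probability that $|Y|\le R$ throughout the first $N$ steps is therefore at most $2^{-\lfloor N/n\rfloor}$. Since $N/R^2=64\kappa^{-2}\log N$, this is at most $N^{-2}$ if $\kappa$ was chosen small enough. Altogether,
$$
\Pr(\tau>N)\le N^{-2}+O\bigl((N^{-1}\log N)^{\gamma/2}\bigr)=O(N^{-8/7}).\qquad∎
$$

### Proof of Theorem 3

Write $b=\sqrt{2\log\log N}$. We have
$$
\Bigl(\frac{N\hat\sigma}8\Bigr)^2=\sum_j\Bigl(\frac N{4N_j}\Bigr)^2N_jf_j(1-f_j).
$$
Fix $i$, and write $N_if_i(1-f_i)=W_if_i$ and $N_jf_j(1-f_j)=L_j(1-f_j)$ for $j\ne i$. If $S>2$, then $1-f_j>f_i$ for $j\ne i$, by (1). Thus
$$
(1-\rho)\sqrt{f_iK_i}\ \le\ \frac{N\hat\sigma}8\ \le\ (1+\rho)\sqrt{K_i},\tag{4}
$$
where the first inequality assumes $S>2$.

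*The case $c<1$.* Choose $c'\in(c,1)$. Use type 3 until $G_4(t)>c'b\sqrt{K_4(t)}$, and type 4 afterwards. In the first phase, $G_4$ is a simple random walk whose steps are counted by $K_4$, and each run supplies a step with probability $1/2$. With probability tending to one, $N/4$ steps are available and, by Fact 6, the switch occurs within them. Then (3) gives
$$
\frac N8(S-2)\ge\sqrt{K_4}\,\bigl(c'b-\rho\sqrt N\bigr).
$$
Since $\rho\sqrt N=O_P(1)$, comparison with (4) shows that $S-2>cb\hat\sigma$ with probability tending to one.

*The case $c>1$.* Choose $\delta\in(0,1)$ and $c'$ with $1<c'<c\sqrt{1-\delta}$. All the following estimates are uniform over models. We split the event $\{S-2>cb\hat\sigma\}$ into two parts.

First, suppose that all $f_i<1-\delta$. By Fact 1, $L$ is stochastically at least $\mathrm{Bin}(N,\frac14)$. So (2) shows that the positive part of $S-2$ is $O_P(N^{-1/2})$. In particular, $\sum_if_i\ge1/2$ with probability tending to one, and then $\hat\sigma^2\ge2\delta/N$. Since $b\to\infty$, this part has vanishing probability.

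Second, suppose that some $f_i\ge1-\delta$. Outside an event of vanishing probability depending only on $\rho$, (3) and (4) imply
$$
G_i\ge c'b\sqrt{K_i},\qquad 1\le K_i\le N.\tag{5}
$$
The count $K_i$ increases by one exactly when $G_i$ moves by $\pm1$. By Fact 1, an upward move is conditionally no more likely than a downward one. As $\cosh\theta\le e^{\theta^2/2}$, the process
$$
\exp\{\theta G_i(t)-\theta^2K_i(t)/2\}
$$
is a supermartingale for each $\theta>0$.

Choose $\eta>0$ with $c'^2(1-\eta^2)>1$. On the event (5), one of the $O(\log N)$ numbers
$$
\theta=c'b(1+\eta)^{-n},\qquad n=0,1,\dots,\Bigl\lfloor\frac{\log N}{2\log(1+\eta)}\Bigr\rfloor,
$$
has the form $(1+x)c'b/\sqrt{K_i}$ with $0\le x\le\eta$. For that number,
$$
\theta G_i-\tfrac12\theta^2K_i\ \ge\ \tfrac12(c'b)^2(1-x^2)\ \ge\ c'^2(1-\eta^2)\log\log N .
$$
By Markov's inequality and a union bound over $\theta$ and $i$, the probability that (5) holds for some $i$ is $O\bigl((\log N)^{1-c'^2(1-\eta^2)}\bigr)$. This tends to zero. ∎
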